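# Worst-case residual error of sampled-data systems based on approximate discrete-time models with subexponential decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Lipschitz conditions, a control law that makes a Runge–Kutta model of a nonlinear plant semiglobally exponentially input-to-state stable does the same for the exact discrete-time model. We determine what remains of this guarantee without exponential decay. Suppose that the approximate model decays at rate $\lambda(r)$ at distance $r$ from the origin, where $\lambda$ is nondecreasing, sufficiently regular and vanishes at zero. In the absence of input errors, and with sampling periods below $T$, the residual radius $r$ of the exact model satisfies $\lambda(r)=O(1/\ln(1/T))$.

Our main result is a matching lower bound. For every such $\lambda$ and every consistent explicit Runge–Kutta method, the bound is attained up to a constant by a three-dimensional Lipschitz plant. From an open set of initial states, no input that holds each value for at least $T$ time units does better. Exponential decay therefore cannot be replaced by any subexponential decay.

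For every such method we also give a polynomial plant whose approximate closed-loop model decays as $t^{-1/4}$, while the best residual radius that zero-order hold can guarantee is of order $(\ln(1/T))^{-1/2}$. For the Euler method, this lower bound also holds for a single-input control-affine polynomial plant.

## 1. Introduction

A digital controller for a nonlinear plant is often designed from a numerical approximation of the plant, since the map from one sample to the next is seldom available in closed form. The designer then needs to know how much of the stability of the approximate model the true system inherits.

The general answer is practical stability. Trajectories of the exact model approach a ball whose radius, the *residual radius*, tends to zero with the sampling period (Nešić et al., 1999; Nešić and Teel, 2004). This remains true under nonuniform sampling and measurement errors (Vallarella and Haimovich, 2019). Kloeden and Lorenz (1986) and Grüne (2002) give related results for numerical schemes.

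Vallarella et al. (2021) removed the residual ball. They showed that, under Lipschitz conditions, semiglobal *exponential* input-to-state stability (ISS) passes from any consistent explicit Runge–Kutta model to the exact model. Without errors, local exponential stability together with practical stability is enough (Vallarella and Haimovich, 2022). Exponential stability is also the key hypothesis in Lin (2020) and Proskurnikov (2020).

It is known that mere asymptotic stability can be lost under sampling or discretization (Karafyllis and Grüne, 2011; Vallarella and Haimovich, 2022). To our knowledge, three questions remain unanswered. Does some decay slower than exponential suffice? Can a model of higher order, or a different controller, repair the loss? How large can the residual radius be?

This paper answers these questions in the worst case over the loops considered by Vallarella et al. (2021). No subexponential decay suffices, whatever the order of the method. The residual radius can be as large as the distance from the origin at which the decay rate has fallen to order $1/\ln(1/T)$, and no larger. The lower bound holds for all held inputs, so no redesign avoids it. Even for polynomial plants and polynomial laws, the residual radius need not be bounded by any positive power of $T$.

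We use several known ideas. The upper bound balances a decay estimate against Gronwall's inequality, as in the perturbation theory of attractors (Babin and Vishik, 1992). The examples exploit the sensitivity of slow passage through a bifurcation to very small perturbations (Baer et al., 1989). Their input terms vanish wherever the numerical method evaluates them, a standard device in information-based complexity (Traub et al., 1988). One of them uses the translation argument of Steinhaus (1920).

Section 2 fixes the setting. Section 3 states the bounds and constructs the plants. Section 4 treats the Euler model explicitly, and Section 5 concludes. The proofs for Section 3 are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

The Euclidean norm is $|\cdot|$, and $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions. The set of sequences $\{T_i\}\subset(0,T)$ is $\Phi(T)$, and $t_k:=\sum_{i<k}T_i$. A supremum over an empty index set is zero. The imaginary unit is $\mathrm i$. In proofs, $c$ and $C$ are positive constants that may change from line to line.

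### 2.2. Discrete-time models

We consider plants

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

Under zero-order hold, $u(t)=U(x_k,e_k,T_k)$ on $[t_k,t_{k+1})$, where $x_k=x(t_k)$ and $e_k$ is an error. The *exact model* is the resulting recursion $x_{k+1}=\bar F^e(x_k,e_k,T_k)$.

Throughout, an *RK method* is a consistent explicit Runge–Kutta method. It has $s$ stages and real coefficients $a_{ij},b_i$ with $\sum_i b_i=1$. With $u=U(x,e,T)$, its closed-loop model is

$$y_i=x+T\sum_{j<i}a_{ij}f(y_j,u),\qquad \bar F^{RK}(x,e,T)=x+T\sum_{i=1}^s b_if(y_i,u). \tag{2}$$

A *feedback* is a function $W(x,T)$ applied with both measurement and actuation errors:

$$U(x,e,T)=W(x+e^m,T)+e^a,\qquad e=(e^m,e^a).$$

An input is *$T$-held* if it is piecewise constant and keeps each value for at least $T$ time units. It need not be bounded or generated by a feedback.

### 2.3. Definitions and stability properties

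The first definition collects the hypotheses of Vallarella et al. (2021, Theorem 3.9).

**Definition 2.1.** The loop $(f,U)$ is *regular* if the following conditions hold.

- **(R1)** $f$ is locally bounded, and is locally Lipschitz in $x$ uniformly for $u$ in bounded sets.
- **(R2)** For all $M,E\ge0$ there are $C,T^u>0$ such that, for $|x|,|y|\le M$, $|e|\le E$ and $T<T^u$,
$$|U(x,e,T)|\le C,\qquad |f(x,U(x,e,T))-f(y,U(y,e,T))|\le C|x-y|.$$
- **(R3)** There is $\phi\in\mathcal K_\infty$ such that, for each $E\geq0$ and all sufficiently small $T$, we have $|f(0,U(0,e,T))|\le\phi(|e|)$ for $|e|\le E$.

The loop is *nominally regular* if these conditions hold for $E=0$.

**Definition 2.2** (Vallarella and Haimovich, 2018). A closed-loop model is *semiglobally ISS under varying sampling rate* (S-ISS-VSR) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. For all $M,E\ge0$ there is $T^\star>0$ such that

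$$|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{i<k}|e_i|\Big)$$

for all $k$, whenever $|x_0|\le M$, $\sup_i|e_i|\le E$ and $\{T_i\}\in\Phi(T^\star)$.

**Definition 2.3.** A *profile* is a $C^2$ function $\lambda:(0,\infty)\to(0,\frac12]$ such that $\tau\mapsto\ln\lambda(e^\tau)$ is nondecreasing and has bounded first and second derivatives. It is *vanishing* if $\lambda(0^+)=0$. We set $\lambda(0):=0$ and $\lambda(\infty):=\sup\lambda$.

Let $\beta_\lambda(r,\cdot)$ solve $\dot\rho=-\lambda(\rho)\rho$ with $\rho(0)=r$. A model *decays with profile $\lambda$* if it is S-ISS-VSR with $\beta(r,t)=K\beta_\lambda(r,c_0t)$ for some $K\ge1$ and $c_0>0$.

Profiles that do not vanish give exactly the exponential property studied by Vallarella et al. (2021). The profile

$$\lambda_p(r):=\frac{r^p}{2(1+r^p)}$$

gives decay of order $t^{-1/p}$. Since every profile is nondecreasing,

$$re^{-\lambda(r)t}\le\beta_\lambda(r,t),\qquad \beta_\lambda(ar,t)\le a\beta_\lambda(r,t)\quad(a\ge1). \tag{3}$$

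**Remark 2.4.** Vanishing profiles come arbitrarily close to exponential decay. Let $0\le h(t)=o(t)$. Make $\ln\lambda(e^{-t})$ descend to $-\infty$ by smooth unit steps, spaced so widely that $\lambda(e^{-t})\ge\sqrt{h(t)/t}$ for large $t$. Because $\beta_\lambda(1,t)\ge e^{-t}$, we have $\beta_\lambda(1,c_0t)\le\exp(-c_0t\lambda(e^{-t}))$ for $c_0\le1$. By (3), $\beta_\lambda(r,c_0t)=O(e^{-h(t)})$ for all $r,c_0>0$.

## 3. Main results

### 3.1. Residual error via approximate discrete-time models

We begin with the guarantee that an approximate model does provide.

**Theorem 3.1.** *Let the loop be nominally regular, and let an RK model decay with profile $\lambda$. For each $M>0$ there are $C>0$ and $\bar T\in(0,1)$ such that the following holds. If $T\le\bar T$, $\{T_i\}\in\Phi(T)$, $\sum_iT_i=\infty$, $|x_0|\le M$ and $e_i\equiv0$, then the solution of the exact model is bounded and*

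$$\lambda\Big(\limsup_{k\to\infty}|x_k|\Big)\le\frac{C}{\ln(1/T)}. \tag{4}$$

The proof is in Appendix A. If $\lambda(0^+)>0$, then (4) forces $x_k\to0$ for small $T$. For $\lambda_p$, it gives a residual radius $O((\ln(1/T))^{-1/p})$.

### 3.2. Lower bounds

In $\mathbb R^3$ write $x=(x_1,x_2,z)$ and $r=(x_1^2+x_2^2)^{1/2}$. Define

$$\mathcal X_+:=\{x:\ r>0,\ z\ge0\}.$$

Our main result shows that (4) is sharp for every vanishing profile.

**Theorem 3.2.** *Let $\lambda$ be a vanishing profile.*

*i) For every $s$ there is a globally Lipschitz plant with $n=3$ and $m=s$ such that each RK method with at most $s$ stages admits a feedback for which the loop is regular and the RK model decays with profile $\lambda$.*

*ii) There is a single globally Lipschitz plant with $n=3$ and $m=1$ such that every RK method admits a feedback, possibly discontinuous, for which the loop is nominally regular and the RK model decays with profile $\lambda$.*

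*iii) For each of these plants there is $c>0$ such that, for every $T\in(0,\frac12]$, every $T$-held input and every $x(0)\in\mathcal X_+$,*

$$\lambda\Big(\liminf_{t\to\infty}|x(t)|\Big)\ge\frac{c}{\ln(1/T)}. \tag{5}$$

The set $\mathcal X_+$ contains points arbitrarily close to the origin. Thus no control law makes the exact models of these plants S-ISS-VSR, or even Lyapunov stable under periodic sampling.

By Theorems 3.1 and 3.2, decay of the RK model with profile $\lambda$ guarantees error-free convergence of the exact model for all regular loops *if and only if* $\lambda(0^+)>0$. By Remark 2.4, this excludes every decay $e^{-o(t)}$.

The logarithm also appears for polynomial plants.

**Theorem 3.3.** *Let $\nu\ge2$ be even and let $s\ge1$. There are a polynomial plant with $n=3$ and $m=s$, and a constant $c>0$, with the following properties.*

*i) Each RK method with at most $s$ stages admits a polynomial feedback for which the loop is regular and the RK model decays with profile $\lambda_{\nu+2}$.*

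*ii) For every $T\in(0,\frac12]$, every $T$-held input and every $x(0)\in\mathcal X_+$, the solution either escapes in finite time or satisfies*

$$\liminf_{t\to\infty}|x(t)|\ge c\,(\ln(1/T))^{-1/\nu}.$$

*iii) The feedback in i) attains this order. For each $M>0$ there are $C,\bar T>0$ such that, for $T$, $\{T_i\}$, $x_0$ and $e_i$ as in Theorem 3.1, the exact model satisfies*

$$\limsup_{k\to\infty}|x_k|\le C\,(\ln(1/T))^{-1/\nu}.$$

*iv) Let $0<\varepsilon\le\frac14$. Every piecewise constant input that steers a point of $\mathcal X_+$ with $r\ge2\varepsilon$ into $\{|x|\le\varepsilon\}$ has at least $c\exp(c\varepsilon^{-\nu})$ constant pieces.*

Part iv) puts no lower bound on the time between updates, so it also applies to event-triggered and self-triggered controllers.

### 3.3. Construction of the plants

Let $w=x_1+\mathrm ix_2=re^{\mathrm i\theta}$. All three plants have the form

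$$\dot w=\xi(x)w,\qquad \dot z=\zeta(x)z+\psi(x,u), \tag{6}$$

where

$$\xi=\sigma\mu(r)\Big[\mathrm ir^2+\frac1{6\nu}\Big(z^2-\frac{r^2}{50}\Big)\Big],\qquad \zeta=\sigma\,(x_1^2-3x_2^2-z^2).$$

Note that $x_1^2-3x_2^2=r^2(2\cos2\theta-1)$. The remaining data are as follows.

- **Case P** (Theorem 3.3): $\sigma=1$, $\mu(r)=r^\nu$ and $\psi=\prod_{i=1}^s(x_1-u_i)^2$. Here $\lambda:=\lambda_{\nu+2}$.
- **Case L** (Theorem 3.2 i): $\sigma=|x|^{-2}$, $\mu=\lambda$ and $\psi=\min_{i\le s}|x_1-u_i|$.
- **Case Z** (Theorem 3.2 ii): $\sigma=|x|^{-2}$, $\mu=\lambda$ and $\psi=\min\{r,1\}\operatorname{dist}(\cos\theta-u,Z)$, where $\cos\theta:=0$ if $r=0$ and
$$Z:=\mathbb R\setminus\bigcup_{j\ge3}\big(2^{-j}\mathbb Z+(-4^{-j},4^{-j})\big).$$

In cases L and Z, $\nu\ge2$ is any upper bound for $r\lambda'(r)/\lambda(r)$. In every case we put $A:=1/\mu$. Then

$$\ell(r):=r\mu'(r)/\mu(r)\in[0,\nu],\qquad a^{-\nu}A(r)\le A(ar)\le A(r)\quad(a\ge1). \tag{7}$$

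Let $g$ be the right-hand side of (6) without $\psi$, with $g(0)=0$.

In cases L and Z, each component of $g$ is a product of two factors. One is $\mu(r)w$ or $z$, which is globally Lipschitz and bounded by $|x|$. The other is homogeneous of degree zero and smooth away from the origin. Hence $g$ is globally Lipschitz. So is $\psi$; in case Z this follows from $\operatorname{dist}(\cdot,Z)\le1$ and $|\nabla\cos\theta|\le1/r$.

The mechanism is as follows. Near the origin, $w$ rotates slowly, and $z$ is alternately damped and amplified by factors that are exponential in $A(r)$. Damping wins on average, so $g$ is stable. A held input cannot keep $\psi$ at zero, and the amplified remainder feeds the growth of $r$. An RK model misses this effect if $\psi$ vanishes at its stages.

Two lemmas make this precise. Let $Y_i(x,T)$ and $F^g(x,T)$ denote the stages and the result of one step of an RK method applied to $\dot x=g(x)$.

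**Lemma 3.4.** *There are $c_0>0$, $\gamma_0\in\mathcal K_\infty$ and a function $v$ with $|x|/3\le v(x)\le20|x|$ such that the following holds. For every RK method and all $R,D\ge0$ there is $T^*>0$ such that*

$$|x'-F^g(x,T)|\le Td\quad\Longrightarrow\quad v(x')\le\max\{\beta_\lambda(v(x),c_0T),\ \gamma_0(d)\}$$

*whenever $|x|\le R$, $0\le d\le D$ and $0<T<T^*$. In case P, $\gamma_0(d)=O((\ln(1/d))^{-1/\nu})$ as $d\to0$.*

Because $\psi\ge0$, the set $\mathcal X_+$ is forward invariant for (6). On it, $\dot\theta=\sigma\mu r^2>0$. With $q:=z/r$ and $\delta:=\pi/(300\nu)$, we have

$$\frac{d\ln r}{d\theta}=\frac{q^2-1/50}{6\nu}\ge-\frac\delta\pi. \tag{8}$$

A *half-turn* is a time interval in which $\theta$ runs from $j\pi-\pi/6$ to $j\pi+5\pi/6$ for some integer $j$.

**Lemma 3.5.** *There is $c_1>0$, depending only on the plant, with the following property. Consider a solution in $\mathcal X_+$ under a piecewise constant input, and a half-turn that starts with $r=r_0\le\frac12$. Either the half-turn ends with $r\ge e^\delta r_0$, or the input has at least $c_1e^{c_1A(r_0)}$ constant pieces during it.*

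The lemmas are proved in Appendices B and C. Theorems 3.2 and 3.3 are deduced in Appendix D.

## 4. Example

For $\nu=2$ and $s=1$, case P is

$$\begin{aligned}
\dot x_1&=-r^4x_2+\tfrac1{12}r^2\big(z^2-\tfrac1{50}r^2\big)x_1,\\
\dot x_2&=r^4x_1+\tfrac1{12}r^2\big(z^2-\tfrac1{50}r^2\big)x_2,\\
\dot z&=(x_1^2-3x_2^2-z^2)z+(x_1-u)^2.
\end{aligned}\tag{9}$$

The feedback for the Euler method is $u=x_1$. It makes the Euler model S-ISS-VSR with decay $t^{-1/4}$. Nevertheless, no controller with period $T$ can guarantee a residual radius below $c/\sqrt{\ln(1/T)}$.

The same obstruction occurs in a control-affine plant. Replace $u$ in (9) by a fourth state $x_4$, and let $\dot x_4=u$. We keep the notation $x=(x_1,x_2,z)$, and write $g_1$ for the first component of $g$.

**Proposition 4.1.** *For this four-dimensional plant, the law $u=g_1(x)+x_1-x_4+e$ gives a regular loop. Its Euler model is S-ISS-VSR with respect to the actuation error $e$, and decays as $O(t^{-1/4})$ when $e=0$. Parts ii) and iv) of Theorem 3.3 hold with $\nu=2$, for every $x_4(0)$.*

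*Proof.* The loop is polynomial, and its vector field at the origin has norm $|e|$. Hence it is regular.

With $y=x_4-x_1$, the Euler model is

$$y^+=(1-T)y+Te,\qquad x^+=F^g(x,T)+T(0,0,y^2).$$

Let $\bar e=\sup_{i<k}|e_i|$. For periods below $1$, we have $|y_i|\le e^{-t_i}|y_0|+\bar e$ for $i\le k$. Let $j$ be the last index with $t_j\le t_k/2$, and write $v_i$ for the value of $v$ at step $i$. For sufficiently small periods, Lemma 3.4 applied on $[0,t_j]$ and $[t_j,t_k]$ gives

$$v_j\le\max\{v_0,\gamma_0((|y_0|+\bar e)^2)\},$$

$$v_k\le\max\{\beta_{\lambda_4}(v_j,c_0t_k/2),\ \gamma_0((e^{1-t_k/2}|y_0|+\bar e)^2)\}.$$

Since $(a+b)^2\le\max\{4a^2,4b^2\}$, these estimates give S-ISS-VSR. They also give the stated decay, because $\gamma_0(Ce^{-t})=O(t^{-1/2})$.

For the lower bounds, Appendix D shows that it suffices to prove Lemma 3.5 for this plant. Step 1 of Appendix C uses only $\psi\ge0$, so it still applies. In its notation, $\int_Iy^2\,dt\le e^{-A_0/10}$, and on $I$

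$$\dot y=u-\varphi+O(e^{-A_0/5}),\qquad \varphi:=-r^4(x_2+x_1/600).$$

On $I$, the function $\varphi$ changes by at least $r_0^5/3$, and $|\dot\varphi|\le C$. Suppose that $u$ has $N$ pieces on $I$, and put $h=r_0^5/(12N)$. On one piece, $\varphi$ sweeps an interval of length $4h$. Thus $u-\varphi$ has constant sign and modulus at least $h$ on a time interval of length at least $h/C$.

Either $h\le Ce^{-A_0/5}$, or $|\dot y|\ge h/2$ on that interval. In the second case $\int_Iy^2\,dt\ge ch^5$. Since $r_0=A_0^{-1/2}$, both cases give $N\ge c_1e^{c_1A_0}$ for some $c_1>0$. ∎

Letting $T\to0$ in the Euler estimate shows that the error-free continuous-time loop is globally asymptotically stable. Thus a single-input control-affine polynomial plant can be globally stabilizable by polynomial feedback and still require exponentially many control updates, in $\varepsilon^{-2}$, to reach accuracy $\varepsilon$.

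## 5. Conclusions

For regular loops, exponential decay is the exact threshold at which the decay profile of an RK model guarantees convergence of the exact model. For a vanishing profile $\lambda$, the worst-case error-free residual radius $r$ satisfies $\lambda(r)\asymp1/\ln(1/T)$, whatever the method. Particular loops with subexponential decay may still converge, but this must follow from information other than their decay profile.

Two questions remain for polynomial plants. For the profile $\lambda_p$ with even $p\ge4$, our bounds place the worst-case exponent of $1/\ln(1/T)$ between $1/p$ and $1/(p-2)$. We also do not know whether one polynomial plant can serve for all RK methods, as the Lipschitz plant of Theorem 3.2 ii) does.

## Appendix A. Proof of Theorem 3.1

Fix $R>0$. For $|x|\le R$ and small $T$, the input $u=U(x,0,T)$ is bounded, and $|f(x,u)|\le C|x|$ by (R2) and (R3). By (R1), Gronwall's inequality and induction on the stages, the exact solution on $[0,T]$ and all stages stay within $O(T|f(x,u)|)$ of $x$.

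Since $\sum b_i=1$, both models equal $x+Tf(x,u)+O(T^2|x|)$. By (R2), there is therefore $L>0$ such that

$$|\bar F^e(x,0,T)-\bar F^{RK}(y,0,T)|\le(1+LT)|x-y|+LT^2\max\{|x|,|y|\} \tag{A.1}$$

for $|x|,|y|\le R$ and small $T$.

Let $K,c_0$ be as in Definition 2.3, and take $R=2KM$. Let $\Delta_k$ be the distance between the exact and approximate solutions from $x_0$. As long as $\Delta_k\le|x_0|/4$, both solutions have norm at most $2K|x_0|$. Then (A.1) gives

$$\Delta_{k+1}+2KT|x_0|\le(1+LT_k)\big(\Delta_k+2KT|x_0|\big).$$

Put $\tau=\ln(1/T)/(2L)$. For small $T$, induction yields

$$\Delta_k\le2KTe^{Lt_k}|x_0|\le2Ke^L\sqrt T\,|x_0|\le|x_0|/4$$

whenever $t_k\le\tau+1$. If $k$ is the first index with $t_k\ge\tau$, it follows that

$$\max_{j\le k}|x_j|\le2K|x_0|,\qquad |x_k|\le K\beta_\lambda(|x_0|,c_0\tau)+|x_0|/4.$$

The last bound is at most $M$ for small $T$. We may therefore repeat the argument on consecutive blocks, and the solution is bounded.

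Let $\bar r$ be the upper limit of the norms at the ends of the blocks. Then

$$\limsup_k|x_k|\le2K\bar r,\qquad \beta_\lambda(\bar r,c_0\tau)\ge\frac{\bar r}{2K}.$$

If $\bar r=0$, we are done. Otherwise $\beta_\lambda(\bar r,\cdot)\ge\bar r/(2K)$ throughout $[0,c_0\tau]$. Hence $c_0\tau\lambda(\bar r/(2K))\le\ln(2K)$. The bounded logarithmic derivative of $\lambda$ gives $\lambda(2K\bar r)\le C\lambda(\bar r/(2K))$, which proves (4). ∎

## Appendix B. Proof of Lemma 3.4

Write $\omega=\sigma|x|^2$, regarded as a function of $|x|$. It equals $|x|^2$ in case P and $1$ otherwise.

**Step 1: a Lyapunov function.** Define

$$P(r)=2\nu\int_r^1A(\rho)\frac{d\rho}\rho,\qquad G(r)=\frac r{20}e^{-A(r)-P(r)},\qquad B(r)=e^{A(r)-P(r)}.$$

By (7),

$$\frac{d\ln G}{d\ln r}=1+(2\nu+\ell)A,\qquad \frac{d\ln B}{d\ln r}=(2\nu-\ell)A\ge\nu A. \tag{B.1}$$

Thus $G$ extends to a $\mathcal K_\infty$ function, and $B$ is increasing with $B(0^+)=0$. Put

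$$H=A(r)\sin2\theta+P(r),\qquad Q=|z|e^{-H},\qquad V=\max\{G(r),\,G(|z|/2),\,Q\},$$

with $Q=0$ when $r=0$.

Let $J=P(\rho)-P(20\rho)$. By (7),

$$J\ge2(1-20^{-\nu})A(\rho)\ge1.9A(\rho),\qquad J\ge2\nu\ln(20)A(20\rho)\ge11A(20\rho).$$

Hence $J\ge A(\rho)+A(20\rho)$, which is equivalent to $\rho B(\rho)\le G(20\rho)$. Since $Q\le|x|B(|x|)$, we obtain

$$G(|x|/3)\le V(x)\le G(20|x|).$$

We take $v=G^{-1}\circ V$.

**Step 2: one unperturbed step.** Let $0<|x|\le R$ and $x^+=F^g(x,T)$. In this step, the constants in $O(\cdot)$ depend only on the plant, the method and $R$.

We have $\xi=O(\omega\mu)$ and $\zeta=O(\omega)$, and both $\omega$ and $\mu$ are bounded. By induction, every stage has the form $(w(1+O(T)),z(1+O(T)))$. By (7),

$$\xi(Y_i)=\xi(x)+O(T\omega\mu),\qquad \zeta(Y_i)=\zeta(x)+O(T\omega).$$

Since $\sum b_i=1$, it follows that

$$w^+=w\exp\big(T\xi+O(T^2\omega\mu)\big),\qquad z^+=z\exp\big(T\zeta+O(T^2\omega)\big). \tag{B.2}$$

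We claim that, for sufficiently small $T$,

$$V(x^+)\le e^{-T\omega/600}V(x). \tag{B.3}$$

We check the three terms of $V(x^+)$.

*The term $Q$.* If $r=0$ or $z=0$, then $Q(x^+)=0$. Otherwise, the first and second derivatives of $H$ with respect to $(\ln r,\theta)$ are $O(A)$. Taylor's formula, (B.2) and $A\mu=1$ give

$$\ln\frac{Q(x^+)}{Q(x)}=T\sigma\Big[-|x|^2+\frac{2\nu+\ell\sin2\theta}{6\nu}\Big(z^2-\frac{r^2}{50}\Big)\Big]+O(T^2\omega).$$

The coefficient $(2\nu+\ell\sin2\theta)/(6\nu)$ lies in $[\frac16,\frac12]$. The right-hand side is therefore at most $-T\omega/4$ for small $T$.

*The term $G(r)$.* We may assume $r>0$. If $|z|\le r/10$, then (B.2) gives $\ln(r^+/r)\le-T\omega\mu/(1200\nu)$. By (B.1) and the monotonicity of $A$,

$$G(r^+)\le e^{-T\omega/600}G(r).$$

If $|z|\ge r/10$, then $Q(x)\ge2G(r)$. Moreover,

$$\ln\big(G(r^+)/G(r)\big)=O((1+A)T\omega\mu)=O(T).$$

Hence $G(r^+)\le\frac34V(x)\le e^{-T\omega/600}V(x)$ for small $T$.

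*The term $G(|z|/2)$.* If $|z|\le3r/2$, then $|z^+|/2\le r^+$ for small $T$, and the preceding bound applies. Otherwise $\zeta\le-5\omega/13$, so $|z^+|\le e^{-T\omega/4}|z|$. Since $d\ln G/d\ln r\ge1$, this term decreases by at least the same factor. This proves (B.3).

**Step 3: a Lipschitz estimate.** Wherever the derivatives exist,

$$|\nabla Q|\le B(r)+C|z|\frac{A(r)B(r)}r,\qquad G'\le C(1+A)B.$$

The logarithmic derivative of $AB/r$ is at least $\nu A-\nu-1$. Thus $AB/r$ is nondecreasing wherever $A\ge2$. In particular it is bounded near zero, so $V$ is locally Lipschitz.

Let $\Lambda(\rho)$ be the Lipschitz constant of $V$ on the ball of radius $\rho+1$, and put

$$\eta_0(\rho)=\frac{\omega(\rho)G(\rho/3)}{2400\,\Lambda(\rho)}.$$

We show that $\eta_0(\rho)\to\infty$ as $\rho\to\infty$.

In case P, $B(r)=\exp(2-r^{-\nu})$ and $G(r)=\frac r{20}\exp(2-3r^{-\nu})$. Hence $\Lambda(\rho)\le C(1+\rho)$, and $\eta_0(\rho)\ge c\rho^2$ for $\rho\ge1$.

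In cases L and Z, we have $A\ge2$ everywhere, so $\Lambda(\rho)\le CA(\rho+1)B(\rho+1)$. Since $A$ is bounded on $[\frac13,\infty)$, this is at most $CG(\rho/3)/\rho$ for $\rho\ge1$. Hence $\eta_0(\rho)\ge c\rho$ for $\rho\ge1$.

The function $\eta_0$ is also bounded away from zero on compact subsets of $(0,\infty)$. We can therefore choose $\eta\in\mathcal K_\infty$ with $\eta\le\eta_0$. In case P, we can take $\eta(\rho)=\exp(-C\rho^{-\nu})$ near zero. Define

$$\gamma_0(d)=20\big(2\eta^{-1}(d)+d\big).$$

This has the required behaviour in case P.

**Step 4: one perturbed step.** Take $T^*\le1$ so small that (B.3) holds, $T\omega\le1$, $|x^+|\le2|x|$, and both $x^+$ and $x'$ lie within distance $1$ of $x$.

If $d\ge\eta(|x|)$, then $v(x')\le20(2|x|+d)\le\gamma_0(d)$.

If $d<\eta(|x|)$, then

$$V(x')\le\Big(e^{-T\omega/600}+\frac{T\omega}{2400}\Big)V(x)\le e^{-T\omega/2400}V(x).$$

Write $v=v(x)$. In all three cases, $(1+3\nu A(v/2))\lambda(v)\le C\omega$, with $C$ depending only on the plant. Choose $c_0\le1$ with $c_0C\le1/2400$, and put $\tilde v=ve^{-c_0T\lambda(v)}\ge v/2$. By (B.1),

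$$\ln G(v)-\ln G(\tilde v)\le T\omega/2400.$$

Thus $v(x')\le\tilde v\le\beta_\lambda(v,c_0T)$, by (3). ∎

## Appendix C. Proof of Lemma 3.5

Put $A_0=A(r_0)$ and measure angles from $j\pi$. Suppose that the half-turn ends with $r<e^\delta r_0$. By (8),

$$\int_{-\pi/6}^{5\pi/6}q^2\,d\theta<\frac\pi{25}. \tag{C.1}$$

**Step 1: the input term must be exponentially small.** By (8) and (C.1), $|\ln(r/r_0)|\le2\delta$ throughout the half-turn. Together with (7), this gives

$$0.989\le r/r_0\le1.011,\qquad 0.979\le A/A_0\le1.022.$$

Let $I$ be the time interval on which $\theta\in[-\pi/6,0]$. By (C.1), there is a time $t^*$ with $\theta\in[\pi/12,\pi/6]$ and $q<1$. In particular, $z(t^*)\le2r_0$.

The function $2\cos2\theta-1$ is nonnegative on $[-\pi/6,\pi/6]$. For every $t\in I$, therefore,

$$\begin{aligned}
\int_t^{t^*}\zeta\,dt'&=\int_{\theta(t)}^{\theta(t^*)}A\,(2\cos2\theta-1-q^2)\,d\theta\\
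&\ge\Big[0.979\Big(\frac12-\frac\pi{12}\Big)-1.022\,\frac\pi{25}\Big]A_0\ge\frac{A_0}{10}.
\end{aligned}$$

Apply variation of constants to $\dot z=\zeta z+\psi$. Since $z$ and $\psi$ are nonnegative,

$$\sup_Iz\le2r_0e^{-A_0/10},\qquad \int_I\psi\,dt\le2r_0e^{-A_0/10}. \tag{C.2}$$

In particular, $|x|\le3r_0$ on $I$. It follows that $|\dot x_1|\le Cr_0$ and $c\lambda(r_0)\le\dot\theta\le C$ on $I$. Since $1/\lambda(r_0)\le CA_0^2$, the length of $I$ satisfies

$$|I|\le CA_0^2. \tag{C.3}$$

Over $I$, the coordinate $x_1$ changes by at least $r_0/10$, and $\cos\theta$ changes by at least $1/10$.

**Step 2: this requires many updates.** Let $N$ be the number of constant pieces of the input on $I$.

In cases P and L, on one piece $x_1$ sweeps an interval of length $h=r_0/(10N)$. At least half of this interval is at distance at least $h/(4s)$ from all the $u_i$. Since $|\dot x_1|\le Cr_0$,

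$$\int_I\psi\,dt\ge c\,r_0^{2s}N^{-2s-1}\quad\text{in case P},\qquad \int_I\psi\,dt\ge c\,r_0N^{-2}\quad\text{in case L}.$$

In case Z, on one piece $\cos\theta-u$ sweeps an interval of length $h=1/(10N)$. Choose $k$ with $h/4<2^{-k}\le h/2$, so that $k\ge3$. The swept interval contains an entire removed interval of radius $4^{-k}$. The integral of $\operatorname{dist}(\cdot,Z)$ over the latter is at least $16^{-k}\ge(h/4)^4$. Since $\dot\theta\le C$,

$$\int_I\psi\,dt\ge c\,r_0N^{-4}.$$

Compare these bounds with (C.2), using $r_0=A_0^{-1/\nu}$ in case P. In every case,

$$N\ge c_1e^{c_1A_0} \tag{C.4}$$

for some $c_1>0$ depending only on the plant. ∎

## Appendix D. Proof of Theorems 3.2 and 3.3

**Step 1: the feedbacks.** In cases P and L, add stages of zero weight, if necessary, so that the method has exactly $s$ stages. Let $W_i(x,T)$ be the first coordinate of $Y_i(x,T)$. This feedback is polynomial in case P. In case L it is Lipschitz in $x$, uniformly for $T\le1$.

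In case Z, let $s$ be the number of stages of the given method. The set $Z$ is closed and $1$-periodic, and its measure in $[0,1]$ is at least $1-\sum_{j\ge3}2^{1-j}=\frac12$. Translation is continuous in $L^1(\mathbb R/\mathbb Z)$. Hence there is $h_s>0$ such that $Z\setminus(Z-h)$ has measure less than $1/(2s)$ per period whenever $|h|<h_s$.

Let $p_i$ be the value of $\cos\theta$ at $Y_i(x,T)$. Since $\xi$ is bounded, $p_i-p_1=O(T)$ uniformly in $x$. Thus $|p_i-p_1|<h_s$ for all $T$ below some $T_Z>0$ that depends on the method. For such $T$, there is $a\in[0,1]$ with $a+p_i-p_1\in Z$ for every $i$. Take the least such $a$ and set $W=p_1-a$. For $T\ge T_Z$, set $W=0$. This feedback is bounded.

In all cases, for small $T$,

$$\psi(Y_i(x,T),W(x,T))=0,\qquad i=1,\dots,s. \tag{D.1}$$

**Step 2: the effect of errors.** Let $|x|\le R$ and $|e|\le E$. Write $\hat Y_i=Y_i(x+e^m,T)$, and let $y_i$ be the stages in (2). Define

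$$\chi(\rho)=5\rho+9\rho^2(1+3\rho)^{2s-2}.$$

We claim that, for $T$ below a bound depending on $R$ and $E$,

$$|y_i-\hat Y_i|\le2|e|,\qquad \psi(y_i,u)\le\chi(|e|). \tag{D.2}$$

For each $i$, the first inequality implies the second:

- In case L, the first coordinate of $y_i$ is within $3|e|$ of $u_i$.
- In case P the same holds. That coordinate is also within $1+3|e|$ of every $u_j$, because $|\hat Y_i-\hat Y_j|\le1$ for small $T$.
- In case Z, the inequality $|w|\,|\cos\theta-\cos\theta'|\le2|w-w'|$ and the choice of $W$ give $\psi(y_i,u)\le2|y_i-\hat Y_i|+|e^a|\le5|e|$.

If (D.2) holds for all $j<i$, then $|y_i-\hat Y_i|\le|e|+CT|e|$, since $\chi(|e|)\le C|e|$ for $|e|\le E$. This proves (D.2) by induction.

A second induction gives $|y_i-Y_i(x,T)|\le CT\chi(|e|)$. Consequently, for small $T$,

$$|\bar F^{RK}(x,e,T)-F^g(x,T)|\le T\bar\chi(|e|),\qquad \bar\chi:=2\Big(\sum_i|b_i|\Big)\chi. \tag{D.3}$$

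The function $\bar\chi$ does not depend on $R$ or $E$.

In cases P and L, conditions (R1) and (R2) follow from the local Lipschitz continuity of $f$ and $W$. Condition (R3) is (D.2) with $x=0$ and $i=1$. In case Z, (D.1) gives $f(x,U(x,0,T))=g(x)$, so the loop is nominally regular.

**Step 3: decay of the RK model.** Given $M$ and $E$, take

$$D=\bar\chi(E),\qquad R=3\max\{20M,\gamma_0(D)\}.$$

For sufficiently small periods, Lemma 3.4 and (D.3) show by induction that $|x_k|\le R$ and

$$v(x_k)\le\max\Big\{\beta_\lambda(v(x_0),c_0t_k),\ \gamma_0\circ\bar\chi\Big(\sup_{i<k}|e_i|\Big)\Big\}.$$

The induction uses the monotonicity and the semigroup property of $\beta_\lambda$. By (3), the RK model is S-ISS-VSR with

$$\beta(\rho,t)=60\,\beta_\lambda(\rho,c_0t),\qquad \gamma=3\gamma_0\circ\bar\chi.$$

This proves Theorem 3.2 i) and ii), and Theorem 3.3 i).

For Theorem 3.3 iii), repeat the induction for the exact model with $D=1$. By (A.1) and (D.3), Lemma 3.4 applies with $d=LRT$, which is at most $1$ for small $T$. Hence

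$$\limsup_k|x_k|\le3\gamma_0(LRT)=O\big((\ln(1/T))^{-1/\nu}\big).$$

**Step 4: the lower bound for held inputs.** Consider a $T$-held input with $T\le\frac12$, and a solution in $\mathcal X_+$ defined for all $t\ge0$.

Suppose that a half-turn starts with $r_0\le\frac12$ and fails to multiply $r$ by at least $e^\delta$. By (C.3) and (C.4),

$$c_1e^{c_1A_0}\le N\le2+|I|/T\le CA_0^2/T.$$

Thus $A_0<C_0\ln(1/T)$, for a constant $C_0$ depending only on the plant. Enlarge $C_0$ so that $C_0\ln2\ge A(\frac12)$. Since $A(0^+)=\infty$, there is $\varrho\in(0,\frac12]$ with

$$A(\varrho)=C_0\ln(1/T).$$

Every half-turn that starts with $r\le\varrho$ therefore multiplies $r$ by at least $e^\delta$. By (8), during any half-turn $r$ stays at or above $e^{-\delta}$ times its starting value. If $\theta\to\infty$, the starting values are eventually all at least $e^{-\delta}\varrho$, and so

$$\liminf_{t\to\infty}r(t)\ge e^{-2\delta}\varrho\ge\varrho/2. \tag{D.4}$$

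If $\theta$ stays bounded, then $r$ is bounded away from zero by (8). In case P this contradicts $\dot\theta=r^{\nu+2}$. In cases L and Z, the identity $dt=A(1+q^2)\,d\theta$ forces $\int q^2\,d\theta=\infty$. Then $r\to\infty$ by (8), and (D.4) holds again.

Finally, (7) gives

$$\mu(\varrho/2)\ge\frac{2^{-\nu}}{C_0\ln(1/T)}.$$

This proves Theorem 3.2 iii) and Theorem 3.3 ii).

**Step 5: the number of updates.** In Theorem 3.3 iv), consider the first time at which $r=\varepsilon$ and the last earlier time at which $r=2\varepsilon$. Between them, $r\le2\varepsilon\le\frac12$. This interval consists of complete half-turns and at most two incomplete ones.

Since $2e^{-2\delta}>1$, (8) shows that $r$ decreases over at least one complete half-turn. By Lemma 3.5, that half-turn contains at least $c_1\exp(c_1(2\varepsilon)^{-\nu})$ constant pieces. ∎
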